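# Limits of Doppler Self-calibration with Uncertain Inertial Scale Factors

Claude

*Autonomous unpublished manuscript*

An Inertial Measurement Unit (IMU) with known scale factors can calibrate a Doppler Velocity Log (DVL) *in situ*. This paper determines, up to absolute constants, how well the DVL scale can be found when the IMU gains are known only to within a small tolerance $\kappa$. We assume constant affine sensor errors, residual errors of size $\delta$, no other sensor, and a flat non-rotating Earth. In normalised units, let tilt and tilt rate be at most $\theta\le1/2$, surge and sway speed at most $v\le1$, and heave speed at most $h\le v$. For $\delta\le v$, the best worst-case relative accuracy over all manoeuvres is of order $\delta/v+\min\{\kappa,\delta/\Lambda\}$. Here $\Lambda=\theta^3+\min\{h,\theta(\theta+v)\}$ for a DVL with one scale factor, and $\Lambda=\theta^3+h\theta$ for a DVL with a general gain matrix. The lower bound comes from an exact scaling symmetry of the navigation equations, and an explicit manoeuvre of fixed duration attains it. Without heave, if nonlinear cross-coupled sensor errors are also admitted, even noise-free data cannot determine the scale.

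**1. INTRODUCTION.** On a long submerged transit, a relative error in the DVL scale factor becomes the same relative error in distance travelled. Pan and Wu (2016) showed that this factor, the DVL misalignment and the inertial biases can be recovered from the IMU and DVL alone. Their estimate of the scale compares derivatives of the DVL output with those of the accelerometer output. It therefore passes any accelerometer scale error on to the DVL.

It is natural to ask whether the inertial scale factors can be self-calibrated too. In principle they can, because an IMU turned through many attitudes can be calibrated against gravity (Fong et al., 2008). An underwater vehicle, however, stays nearly level. The single-thruster vehicle studied by Pan and Wu also moves only along its own axis, unless it uses its ballast tank. The question is how much accuracy these restrictions cost.

Related methods either use further information or estimate fewer quantities. Troni and Whitcomb (2010) use attitude and depth sensors for alignment. Zhao et al. (2025) estimate scale, mounting and clock offset against a motion estimate from another sensor. The satellite-free methods of Yampolsky and Klein (2026) estimate only misalignment. Hailu et al. (2026) and Cafaro et al. (2026) study the excitation needed to transfer scale from an IMU to a camera or sonar. Closest in aim are two visual-inertial studies. Yang et al. (2022) list motions that make IMU gains unobservable, and Hernandez et al. (2015) bound the set of indistinguishable trajectories when biases drift. We know of no earlier matching upper and lower bounds for scale self-calibration with uncertain IMU gains.

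We find that without heave the scale appears only at third order in tilt, however the vehicle accelerates and steers. Sideways thrusters do not change this order, whereas ballast motion does. The use of symmetries to expose ambiguities is established (Martinelli, 2011; Ahuja et al., 2021), as is the bounded-error notion of accuracy (Milanese and Vicino, 1991). Our contribution is the particular symmetry and the proof that the limit it imposes is attained.

Section 2 formulates the problem, proves both bounds and derives ideal observers. Section 3 evaluates the formulas for a slow vehicle, and Section 4 concludes.

## 2. SYSTEM FORMULATION AND ACCURACY LIMIT

2.1. *System Formulation.* Choose a manoeuvring time scale $\tau$. Measure time in units of $\tau$, acceleration in units of gravity $g$, and speed in units of $g\tau$. The body axes $\mathbf e_1,\mathbf e_2,\mathbf e_3$ point forward, left and up. The subscript $\parallel$ denotes projection onto the first two axes, and $\mathbf J=(\mathbf e_3\times)$.

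Let $\boldsymbol\omega,\mathbf f,\mathbf u,\boldsymbol\gamma$ be the angular rate, specific force, ground velocity and gravity vector in the body frame. On a flat non-rotating Earth,

$$\dot{\boldsymbol\gamma}=-\boldsymbol\omega\times\boldsymbol\gamma,\qquad \dot{\mathbf u}=\mathbf f-\boldsymbol\omega\times\mathbf u+\boldsymbol\gamma,\qquad \|\boldsymbol\gamma\|=1. \tag{1}$$

A *motion* is a solution with $\boldsymbol\omega,\mathbf f$ piecewise continuous and $\|\boldsymbol\omega\|,\|\mathbf u\|,\|\dot{\mathbf u}\|\le10$. Any larger fixed bound would do. Earth rotation is discussed in Remark 3. The noise-free outputs are

$$\mathbf y_g=\mathbf G\boldsymbol\omega+\mathbf b_g,\qquad \mathbf y_a=\mathbf A\mathbf f+\mathbf b_a,\qquad \mathbf y_d=\mathbf D\mathbf u. \tag{2}$$

A *calibration* is a choice of these constant matrices and biases with

$$\|\mathbf G-\mathbf I\|,\ \|\mathbf A-\mathbf I\|\le\kappa,\qquad \|\mathbf b_g\|,\ \|\mathbf b_a\|\le1/20.$$

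We consider two DVL models.

- In the *scalar model*, $\mathbf D=k\mathbf C$ with $k\in[1/2,2]$ and $\mathbf C\in SO(3)$. For $\kappa=0$ this is the error model of Pan and Wu (2016).
- In the *matrix model*, $\mathbf D$ is any matrix with singular values in $[1/2,2]$. This includes per-axis scale factors, as used by Damari et al. (2026).

The vehicle's *envelope* consists of the motions with

$$\gamma_3<0,\qquad \|\boldsymbol\gamma_\parallel\|\le\theta,\qquad \|\boldsymbol\omega_\parallel\|\le\theta,\qquad \|\mathbf u_\parallel\|\le v,\qquad |u_3|\le h. \tag{3}$$

Duration is unrestricted. Throughout,

$$0<\theta\le1/2,\qquad 0\le h\le v\le1,\qquad 0\le\kappa\le1/20,\qquad 0<\delta\le v.$$

An *explanation* is a motion together with a calibration. Two explanations are *$\delta$-close* if each of their three output vectors differs by at most $\delta$ at all times. Equivalently, errors bounded by $\delta/2$ can make their records identical.

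Mark the second explanation by tildes. A navigator who adopts it multiplies the true speed on a forward run by

$$\ell=\|\tilde{\mathbf D}^{-1}\mathbf D\mathbf e_1\|,$$

which is $k/\tilde k$ in the scalar model. The *scale uncertainty* $E$ of a motion is the supremum of $|\ell-1|$ over all true calibrations and all $\delta$-close explanations. We will compare it with

$$E_*=\frac{\delta}{v}+\min\Big\{\kappa,\frac{\delta}{\Lambda}\Big\},\qquad \Lambda=\begin{cases}\theta^3+\min\{h,\ \theta(\theta+v)\}&\text{(scalar model)},\\ \theta^3+h\theta&\text{(matrix model)}.\end{cases} \tag{4}$$

2.2. *Lower Bound Analysis.* Take any motion in the envelope, with identity gains and zero biases. Let $0<\lambda\le1$, $\varepsilon=1-\lambda$ and $m\in\{\lambda,\lambda^2\}$. Define its *twin* by

$$\begin{aligned}
\tilde{\boldsymbol\gamma}_\parallel&=\lambda\boldsymbol\gamma_\parallel,& \tilde\gamma_3&=-\sqrt{1-\lambda^2+\lambda^2\gamma_3^2},& r&=\gamma_3/\tilde\gamma_3,\\
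\tilde{\boldsymbol\omega}_\parallel&=\lambda r\,\boldsymbol\omega_\parallel,& \tilde\omega_3&=\omega_3,\\
\tilde{\mathbf u}_\parallel&=\lambda\mathbf u_\parallel,& \tilde u_3&=mu_3,
\end{aligned} \tag{5}$$

and let the velocity equation in (1) define $\tilde{\mathbf f}$. Clearly $\|\tilde{\boldsymbol\gamma}\|=1$. In components, the gravity equation is

$$\dot{\boldsymbol\gamma}_\parallel=-\omega_3\mathbf J\boldsymbol\gamma_\parallel+\gamma_3\mathbf J\boldsymbol\omega_\parallel,\qquad \dot\gamma_3=-\mathbf J\boldsymbol\omega_\parallel\cdot\boldsymbol\gamma_\parallel.$$

The twin satisfies the first of these because $\tilde\gamma_3\tilde{\boldsymbol\omega}_\parallel=\lambda\gamma_3\boldsymbol\omega_\parallel$. It satisfies the second because $\dot{\tilde\gamma}_3=\lambda^2r\dot\gamma_3$. Hence the twin is an exact motion. Since $\lambda,m,r\le1$, it also lies in the envelope.

Put $x=\|\boldsymbol\gamma_\parallel\|^2$, $\chi=(\boldsymbol\omega_\parallel\times\mathbf u_\parallel)\cdot\mathbf e_3$ and $p(x)=1/(1+\sqrt{1-x})$. Then $-\gamma_3=1-xp(x)$, and Equation (1) gives

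$$\begin{aligned}
\tilde{\mathbf f}_\parallel/\lambda&=\mathbf f_\parallel+(1-mr)u_3\mathbf J\boldsymbol\omega_\parallel,\\
f_3-1&=\dot u_3+\chi-xp(x),\\
\tilde f_3-1&=m\dot u_3+\lambda^2r\chi-\lambda^2xp(\lambda^2x).
\end{aligned} \tag{6}$$

Give the twin the inertial calibration

$$\tilde{\mathbf G}=\operatorname{diag}(\lambda,\lambda,1)^{-1},\quad \tilde{\mathbf A}=\operatorname{diag}(\lambda,\lambda,m)^{-1},\quad \tilde{\mathbf b}_g=\mathbf 0,\quad \tilde{\mathbf b}_a=(1-1/m)\mathbf e_3.$$

Take $\tilde{\mathbf D}=\mathbf I/\lambda$ in the scalar model and $\tilde{\mathbf D}=\tilde{\mathbf A}$ in the matrix model. This calibration is admissible when $\varepsilon\le\kappa/3$, because then $\lambda^{-2}-1\le3\varepsilon$. The inertial outputs differ by exactly

$$\begin{aligned}
\tilde{\mathbf y}_g-\mathbf y_g&=(r-1)\boldsymbol\omega_\parallel,\\
(\tilde{\mathbf y}_a-\mathbf y_a)_\parallel&=(1-mr)u_3\mathbf J\boldsymbol\omega_\parallel,\\
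(\tilde{\mathbf y}_a-\mathbf y_a)_3&=\Big(\frac{\lambda^2r}{m}-1\Big)\chi+x\Big[p(x)-\frac{\lambda^2}{m}p(\lambda^2x)\Big].
\end{aligned} \tag{7}$$

Neither the acceleration nor the yaw rate appears here. The DVL outputs differ by $(m/\lambda-1)u_3\mathbf e_3$ in the scalar model and agree in the matrix model.

By Lemma 1 in the Appendix, the first line of Equation (7) has norm at most $2\varepsilon\theta^3$. The second has norm at most $3\varepsilon h\theta$, since $1-mr\le2\varepsilon+2\varepsilon\theta^2$. Using $|\chi|\le\theta v$, the magnitude of the third is at most

$$\begin{aligned}
2\varepsilon\theta^3v+\varepsilon\theta^4/3&\le3\varepsilon\theta^3&&\text{if }m=\lambda^2,\\
1.5\,\varepsilon\theta v+\theta^2(\varepsilon\theta^2/3+0.6\,\varepsilon)&\le2\varepsilon\theta(\theta+v)&&\text{if }m=\lambda.
\end{aligned}$$

With $m=\lambda^2$, every output therefore differs by at most $3\varepsilon(\theta^3+h\theta)$ in the matrix model, and by at most $3\varepsilon(\theta^3+h)$ in the scalar model. With $m=\lambda$ the bound is $5\varepsilon\theta(\theta+v)$, because $h\le v$.

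The better choice of $m$ gives at most $5\varepsilon\Lambda$. Since $\ell=\lambda$, we obtain

$$E\ge\min\{\kappa/3,\ \delta/(5\Lambda)\}.$$

For a second comparison, keep the motion and the inertial calibration, and take $\tilde{\mathbf D}=\mathbf I/(1+\delta/(2v))$. This explanation is $\delta$-close because $\|\mathbf u\|\le\sqrt2\,v$. It gives $E\ge\delta/(2v)$. The inequality $\max\{a/2,b/5\}\ge(a+b)/7$ combines the two comparisons as follows.

*Theorem 1 (Lower Bound)*: In either DVL model of Section 2.1, every motion in the envelope (3), of any duration, has $E\ge E_*/7$. This remains true if the navigator knows the envelope, knows that all gain matrices are diagonal, and knows the gyroscope bias.

When $u_3\equiv0$, the construction gives more. Equation (1) then yields $\gamma_3=\chi-f_3$, so $\gamma_3$ is a function of the instantaneous signal $\mathbf z=(\boldsymbol\omega,\mathbf f,\mathbf u)$. Use $(\boldsymbol\omega,\mathbf f_\parallel,\mathbf u_\parallel,\gamma_3)$ as coordinates on

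$$Z=\{\mathbf z:\ u_3=0,\ \chi-f_3<0\}.$$

By Equations (5) and (6), the twin is obtained through the memoryless map

$$\Psi_\lambda:\ (\boldsymbol\omega_\parallel,\omega_3,\mathbf f_\parallel,\mathbf u_\parallel,\gamma_3)\mapsto(\lambda r\boldsymbol\omega_\parallel,\omega_3,\lambda\mathbf f_\parallel,\lambda\mathbf u_\parallel,\tilde\gamma_3). \tag{8}$$

Since $d\tilde\gamma_3/d\gamma_3=\lambda^2r>0$, this is an analytic diffeomorphism onto an open subset of $Z$. As $\lambda\to1$, it tends to the identity with all derivatives on compact sets. Its construction used no bound on tilt beyond $\gamma_3<0$. We have proved the next statement.

*Theorem 2 (Exact Ambiguity)*: Let a motion satisfy $u_3\equiv0$ and $\gamma_3<0$, and let the outputs be any function $H(\mathbf z)$. For each $0<\lambda<1$, a motion with $\lambda$ times the speed produces exactly the same record under the sensor law $H\circ\Psi_\lambda^{-1}$. This law does not depend on the motion. Thus no such manoeuvre determines the scale if arbitrary smooth cross-coupled errors are admitted.

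2.3. *A Manoeuvre Attaining the Bound.* Let $s(t)=\sin^2(\pi t)/\pi$ on $[0,1]$. Both $s$ and $\dot s$ vanish at the endpoints, and $\int s\dot s=\int\dot s=0$. A *block* with parameters $(j,\varphi,\mathbf w)$ consists of four stages of unit length, with time restarted in each:

1) Hold still in level attitude.
2) Move with $\boldsymbol\omega=\varphi\mathbf e_j$ and $\mathbf u=s(t)\mathbf w$.
3) Hold still.
4) Turn back with $\boldsymbol\omega=-\varphi\mathbf e_j$ and $\mathbf u=\mathbf 0$.

Use $\varphi=\pm\theta,\pm\theta/2$ for $j=1,2$, and $\varphi=\pm1$ for $j=3$. Run each of these ten turns with each of $\mathbf w=\mathbf 0,\ v\mathbf e_1,\ h\mathbf e_3$. The resulting manoeuvre lasts 120 units, lies in the envelope and uses no sway. Its holds follow the multi-position idea of Fong et al. (2008).

Fix any true calibration and any second explanation. The second motion need not lie in the envelope or have the block structure. We assume only that

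$$\Big\|\int_0^t(\tilde{\mathbf y}_i-\mathbf y_i)\,dt'\Big\|\le120\,\delta,\qquad i\in\{g,a,d\},\quad 0\le t\le120, \tag{9}$$

which follows from $\delta$-closeness. All constants in $O(\cdot)$ below are absolute. Since $\ell\in[1/4,4]$ and $E_*\ge\delta$, we may suppose that $\delta$ is below any fixed absolute constant.

Put $\mathbf N=\tilde{\mathbf G}^{-1}\mathbf G$, $\mathbf M=\tilde{\mathbf A}^{-1}\mathbf A$ and $\mathbf L=\tilde{\mathbf D}^{-1}\mathbf D$. Equation (2) gives

$$\tilde{\boldsymbol\omega}=\mathbf N\boldsymbol\omega+\boldsymbol\beta_g+\boldsymbol\nu_g,\qquad \tilde{\mathbf f}=\mathbf M\mathbf f+\boldsymbol\beta_a+\boldsymbol\nu_a,\qquad \tilde{\mathbf u}=\mathbf L\mathbf u+\boldsymbol\nu_d, \tag{10}$$

where $\boldsymbol\beta_g,\boldsymbol\beta_a$ are constant and each $\boldsymbol\nu_i$ has running integral $O(\delta)$. The norms of $\mathbf N-\mathbf I$, $\mathbf M-\mathbf I$, $\boldsymbol\beta_g$ and $\boldsymbol\beta_a$ are at most $2/19$. The singular values of $\mathbf L$ lie in $[1/4,4]$. Write $\mathbf a_j=\mathbf N\mathbf e_j$ and $a_j=\|\mathbf a_j\|$.

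*Relations on one stage.* Set $\boldsymbol\Phi(t)=\exp\big(-t\,((\mathbf N\boldsymbol\omega+\boldsymbol\beta_g)\times)\big)$. The derivative of $\boldsymbol\Phi^T\tilde{\boldsymbol\gamma}$ is $\boldsymbol\Phi^T(\tilde{\boldsymbol\gamma}\times)\boldsymbol\nu_g$. The coefficient of $\boldsymbol\nu_g$ is bounded and Lipschitz with absolute constants, so Lemma 2 gives

$$\tilde{\boldsymbol\gamma}(t)=\boldsymbol\Phi(t)\tilde{\boldsymbol\gamma}(0)+O(\delta). \tag{11}$$

Next multiply the second motion's velocity equation by $\psi\in\{s,\dot s\}$ and integrate. Substituting Equation (10) and $\mathbf f=\dot{\mathbf u}+\boldsymbol\omega\times\mathbf u-\boldsymbol\gamma$ gives

$$\int_0^1\psi\big[(\mathbf L-\mathbf M)\dot{\mathbf u}+(\mathbf N\boldsymbol\omega+\boldsymbol\beta_g)\times\mathbf L\mathbf u-\mathbf M(\boldsymbol\omega\times\mathbf u)+\mathbf M\boldsymbol\gamma-\boldsymbol\beta_a-\tilde{\boldsymbol\gamma}\big]dt=O(\delta). \tag{12}$$

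Up to sign, the omitted terms are the integrals of $\dot\psi\boldsymbol\nu_d$, $\psi\boldsymbol\nu_g\times\tilde{\mathbf u}$, $\psi(\mathbf N\boldsymbol\omega+\boldsymbol\beta_g)\times\boldsymbol\nu_d$ and $\psi\boldsymbol\nu_a$. Each is $O(\delta)$ by Lemma 2.

*Holds.* During a hold, $\boldsymbol\omega=\mathbf u=\mathbf 0$ and $\boldsymbol\gamma$ is constant. Take $\psi=\dot s$ in Equation (12), insert Equation (11) and integrate by parts:

$$\Big(\int_0^1s\,\boldsymbol\Phi\,dt\Big)\big(\boldsymbol\beta_g\times\tilde{\boldsymbol\gamma}(0)\big)=O(\delta).$$

The matrix on the left has a bounded inverse, because $\|\boldsymbol\Phi-\mathbf I\|\le2/19$. Hence $\boldsymbol\beta_g\times\tilde{\boldsymbol\gamma}(0)=O(\delta)$, and $\tilde{\boldsymbol\gamma}$ is constant to within $O(\delta)$. Taking $\psi=s$ now shows that throughout every hold

$$\tilde{\boldsymbol\gamma}=\mathbf M\boldsymbol\gamma-\boldsymbol\beta_a+O(\delta),\qquad \boldsymbol\beta_g\times\tilde{\boldsymbol\gamma}=O(\delta). \tag{13}$$

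Let $\mathbf n$ be the unit vector $-\tilde{\boldsymbol\gamma}$ at the start of the manoeuvre. Every level hold has $\tilde{\boldsymbol\gamma}=-\mathbf n+O(\delta)$, and $\|\mathbf n-\mathbf e_3\|\le4/19+O(\delta)\le1/4$. In particular, the matrix $[\mathbf a_1\ \mathbf a_2\ \mathbf n]$ has a bounded inverse.

Subtracting Equation (13) for the holds at pitch $\pm\theta$ gives $\theta\boldsymbol\beta_g\times\mathbf M\mathbf e_1=O(\delta)$. The vectors $\mathbf M\mathbf e_1$ and $\mathbf n$ are uniformly non-parallel, so

$$\boldsymbol\beta_g\times\mathbf n=O(\delta),\qquad \theta\boldsymbol\beta_g=O(\delta). \tag{14}$$

*Turns.* A yaw turn begins and ends level. By Equation (11), the rotation with vector $\mathbf a_3+\boldsymbol\beta_g$ therefore moves $\mathbf n$ by $O(\delta)$. Its angle lies in $[15/19,23/19]$, so $(\mathbf a_3+\boldsymbol\beta_g)\times\mathbf n=O(\delta)$. Thus

$$\mathbf a_3\times\mathbf n=O(\delta). \tag{15}$$

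For $j=1,2$, the vector $\exp(-t\varphi(\mathbf a_j\times))\mathbf n$ stays within $O(\theta)$ of $\mathbf n$. By Equation (14), its cross product with $\boldsymbol\beta_g$ is $O(\delta)$. Variation of constants shows that it differs from $\boldsymbol\Phi(t)\mathbf n$ by $O(\delta)$. Comparing the holds before and after stage 2 yields

$$\big[\exp(-\varphi(\mathbf a_j\times))-\mathbf I\big]\mathbf n=\mathbf M\big[\exp(-\varphi(\mathbf e_j\times))-\mathbf I\big]\mathbf e_3+O(\delta).$$

By Rodrigues' formula, the odd and even parts in $\varphi$ are

$$\frac{\sin a_j\varphi}{a_j}\,\mathbf a_j\times\mathbf n=\sin\varphi\ \mathbf M(\mathbf e_j\times\mathbf e_3)+O(\delta), \tag{16}$$

$$\frac{1-\cos a_j\varphi}{a_j^2}\,\mathbf a_j\times(\mathbf a_j\times\mathbf n)=-(1-\cos\varphi)\,\mathbf M\mathbf e_3+O(\delta). \tag{17}$$

From Equation (16) at $\varphi=\theta$, subtract $2\cos(\theta/2)$ times the same equation at $\varphi=\theta/2$. This eliminates $\mathbf M$:

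$$\frac{2\sin(a_j\theta/2)}{a_j}\Big(\cos\frac{a_j\theta}{2}-\cos\frac\theta2\Big)\,\mathbf a_j\times\mathbf n=O(\delta).$$

The left side has norm at least an absolute constant times $\theta^3|a_j-1|$. Hence

$$a_j=1+O(\delta/\theta^3),\qquad j=1,2. \tag{18}$$

The ratios $\sin(a_j\theta)/(a_j\sin\theta)$ and $(1-\cos a_j\theta)/(a_j^2(1-\cos\theta))$ equal one at $a_j=1$ and have derivative $O(\theta^2)$ in $a_j$. By Equation (18), both are $1+O(\delta/\theta)$. Equations (16) and (17) therefore reduce to

$$\mathbf M\mathbf e_1=\mathbf a_2\times\mathbf n+O(\delta/\theta), \tag{19}$$

$$\mathbf M\mathbf e_3=a_j^2\mathbf n-(\mathbf a_j\cdot\mathbf n)\mathbf a_j+O(\delta/\theta^2),\qquad j=1,2. \tag{20}$$

*Translations.* Compare stage 2 of block $(j,\varphi,\mathbf w)$ with that of block $(j,\varphi,\mathbf 0)$. They have the same $\boldsymbol\gamma$ and, by Equations (11) and (13), the same $\tilde{\boldsymbol\gamma}$ to within $O(\delta)$. Subtract their Equations (12). The choices $\psi=\dot s$ and $\psi=s$ give, respectively,

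$$(\mathbf L-\mathbf M)\mathbf w=O(\delta),\qquad (\varphi\mathbf a_j+\boldsymbol\beta_g)\times\mathbf L\mathbf w-\varphi\,\mathbf M(\mathbf e_j\times\mathbf w)=O(\delta).$$

Subtracting the second relation for $\pm\varphi$ removes $\boldsymbol\beta_g$. The surge blocks thus give

$$\mathbf L\mathbf e_1=\mathbf M\mathbf e_1+O(\delta/v),\qquad \mathbf M\mathbf e_3=\mathbf L\mathbf e_1\times\mathbf a_2+O\big(\delta/(\theta v)\big). \tag{21}$$

If $h>0$, the heave blocks give

$$\mathbf L\mathbf e_3=\mathbf M\mathbf e_3+O(\delta/h),\qquad \mathbf a_3\times\mathbf L\mathbf e_3=O(\delta/h), \tag{22}$$

$$\mathbf a_2\times\mathbf L\mathbf e_3=\mathbf M\mathbf e_1+O\big(\delta/(\theta h)\big). \tag{23}$$

We now bound $\ell=\|\mathbf L\mathbf e_1\|$ in three ways.

*Scale from the tolerance.* Since $\|\mathbf M-\mathbf I\|\le3\kappa$, Equation (21) gives

$$|\ell-1|=O(\delta/v+\kappa). \tag{24}$$

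*Scale from tilt.* Subtract Equation (20) for $j=1$ and $j=2$, and invert $[\mathbf a_1\ \mathbf a_2\ \mathbf n]$. This gives $\mathbf a_2\cdot\mathbf n=O(\delta/\theta^2)$. Equations (18), (19) and (21) then give

$$|\ell-1|=O(\delta/v+\delta/\theta^3). \tag{25}$$

*Scale from heave.* Suppose $h>0$. Put $\eta=\delta/\min\{h,\theta(\theta+v)\}$ in the scalar model and $\eta=\delta/(h\theta)$ in the matrix model. In both models, each of $\delta/v$, $\delta/h$, $\delta/\theta$ and $\delta/(\theta(\theta+v))$ is $O(\eta)$.

The vector $\mathbf M\mathbf e_3-\mathbf M\mathbf e_1\times\mathbf a_2$ is $O(\delta/\theta^2)$ by Equations (19) and (20). It is also $O(\delta/(\theta v))$ by Equation (21), so it is $O(\eta)$. Write $\ell_3=\|\mathbf L\mathbf e_3\|\in[1/4,4]$. Together with Equations (15), (19), (21) and (22), this gives

$$\mathbf L\mathbf e_3=\pm\ell_3\mathbf n+O(\eta),\qquad \mathbf L\mathbf e_3=\mathbf L\mathbf e_1\times\mathbf a_2+O(\eta),\qquad \mathbf L\mathbf e_1=\mathbf a_2\times\mathbf n+O(\eta).$$

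The first two relations imply $\mathbf a_2\cdot\mathbf n=O(\eta)$. The third then implies $\ell=a_2+O(\eta)$ and $\mathbf a_2\cdot\mathbf L\mathbf e_1=O(\eta)$. Taking norms in the second gives

$$\ell_3=\ell^2+O(\eta). \tag{26}$$

This is the pattern $m=\lambda^2$ of the twin.

In the scalar model $\ell_3=\ell$, so $\ell=1+O(\eta)$. In the matrix model, taking norms in Equation (23) gives $a_2\ell_3=\ell+O(\eta)$. Hence $\ell_3=1+O(\eta)$, and Equation (26) again gives $\ell=1+O(\eta)$.

Finally, $\min\{\delta/\theta^3,\eta\}\le2\delta/\Lambda$, where $\eta=\infty$ if $h=0$. The best of the three estimates proves the following.

*Theorem 3 (Sharp Accuracy Limit)*: There is an absolute constant $C$ such that, in either DVL model of Section 2.1, the above manoeuvre has $|\ell-1|\le CE_*$ for every true calibration and every explanation satisfying Equation (9). Consequently,

$$\frac{E_*}{7}\ \le\ \inf_{\text{motions in the envelope}}E\ \le\ CE_*.$$

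Thus, when errors are bounded by $\delta/2$, any estimator returning an explanation that fits this manoeuvre's record to within $\delta/2$ has the optimal order of accuracy.

*Remark 1*: Pan and Wu (2016) use ballast motion to reveal the roll misalignment of a single-thruster vehicle. Here it has a second role. In the scalar model, heave speed $h=\theta(\theta+v)$, when available, raises $\Lambda$ from $\theta^3$ by a factor exceeding $(\theta+v)/\theta^2$. Faster heave brings no further gain in order. Nor does sway, which Theorem 1 allows and Theorem 3 does not use. If $\Lambda\le\delta/\kappa$, every manoeuvre leaves an uncertainty at least of the order of the IMU tolerance.

*Remark 2*: The same expression governs independent white noise of intensity $\sigma^2$ in each channel. For a run of duration $T$, take $\delta=\sigma/\sqrt{3T}\le v$ in Theorem 1. The two records then have Kullback–Leibler divergence at most $3\delta^2T/(2\sigma^2)=1/2$. By Pinsker's inequality and the two-point argument (Tsybakov, 2009), any estimate of $\|\mathbf D^{-1}\mathbf e_1\|$ errs by at least $E_*/14$, with probability at least $1/4$, under one of the two explanations.

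Conversely, if the manoeuvre is repeated exactly $T/120$ times, average the records. The running integral of the averaged noise is $O(\sigma/\sqrt T)$ with probability $0.95$. Theorem 3 needs only Equation (9), so any explanation fitting the integrated record to that accuracy attains the same order.

*Remark 3*: On the rotating Earth, Equation (1) holds with $\boldsymbol\omega$ taken relative to the local level frame. The IMU then also senses Earth-rate, transport-rate, Coriolis and gravity corrections. Suppose these are bounded by $\delta_E$ for all motions considered, which restricts the area and duration of operation. They change output differences by at most $3\delta_E$. Theorems 1 and 3 therefore hold, with different constants, whenever $\delta\ge6\delta_E$.

For finer sensors, including the navigation-grade IMU simulated by Pan and Wu, the Earth rate is itself a possible scale reference, and we claim only a lower bound. Suppose the corrections are also $\delta_E$-Lipschitz in attitude, velocity and position. Over a fixed duration $T$, a twin started at the same position and nearest compatible attitude stays within $O_T(\varepsilon)$ of the true state. Its gains also differ from the true ones by $O(\varepsilon)$. Theorem 1 then holds for all $\delta\le v$, with $\Lambda$ replaced by $\Lambda+C_T\delta_E$.

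*Remark 4*: The limit concerns the IMU and DVL alone. Without heave, the twin's vertical velocity $-\tilde{\boldsymbol\gamma}\cdot\tilde{\mathbf u}$ is $\lambda^2$ times the true one, so a calibrated depth gauge could expose it during a dive. The model is also kinematic. The attaining manoeuvre requires the vehicle to change attitude while at rest.

2.4. *Derived Ideal Observers.* If the block structure is known but its amplitudes are not, the pitch blocks give the scalar factor $k$ in closed form from noise-free data.

Let $F(\varphi)=\|\mathbf A\mathbf e_1\|\sin\varphi$ be half the distance between the accelerometer readings in the holds at pitch $\pm\varphi$. In stage 2 of block $(2,\theta,\mathbf w)$, subtract the outputs of block $(2,\theta,\mathbf 0)$. This leaves $\dot s\,\mathbf A\mathbf w+s\theta\,\mathbf A(\mathbf e_2\times\mathbf w)$ in the accelerometers and $s\,\mathbf D\mathbf w$ in the DVL. Projection onto $s$ and $\dot s$ therefore measures

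$$F_1=v\|\mathbf A\mathbf e_1\|,\quad F_\times=\theta v\|\mathbf A\mathbf e_3\|,\quad F_3=h\|\mathbf A\mathbf e_3\|,\quad Y_1=kv,\quad Y_3=kh.$$

Ideal Observer for the DVL Scale:

1) Without heave, compute $\theta=2\arccos\big(F(\theta)/(2F(\theta/2))\big)$. With heave, compute $\theta=F_\times Y_3/(F_3Y_1)$.

2) Compute $k=Y_1F(\theta)/(F_1\sin\theta)$.

The first formula in step 1 must detect the departure of $\sin\theta$ from $\theta$, which explains the cubic term. The second uses the DVL to compare the forward and vertical accelerometers.

**3. NUMERICAL STUDY.** We evaluate the formulas of Section 2 directly, without simulation. Take $\tau=2$ s, a speed of 2 m/s and $\theta$ equal to the sine of the greatest tilt. The twin with $\lambda=0.99$ and $m=\lambda^2$ travels 1% less far than the true vehicle when there is no heave. Its inertial gains differ by at most 2.1%, with a compensating vertical accelerometer bias.

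The first two rows of Table 1 bound its output mismatch, from Equation (7), over all motions in the envelope with $h=0$. Its DVL output is identical to the true one. The remaining rows compare $\Lambda$ without heave and with heave at 0.3 m/s.

Table 1. Mismatch hiding a 1% scale error, and the effect of heave.

| Greatest tilt | 2° | 5° | 10° |
|---|---|---|---|
| Gyroscope mismatch, at most (°/h) | 0.05 | 0.69 | 5.6 |
| Accelerometer mismatch, at most (µg) | 0.05 | 0.83 | 7.9 |
| $\Lambda$ without heave | $4.3\times10^{-5}$ | $6.6\times10^{-4}$ | $5.2\times10^{-3}$ |
| $\Lambda$ with heave, scalar model | $4.8\times10^{-3}$ | $1.6\times10^{-2}$ | $2.1\times10^{-2}$ |
| $\Lambda$ with heave, matrix model | $5.8\times10^{-4}$ | $2.0\times10^{-3}$ | $7.9\times10^{-3}$ |

At 5° of tilt, a 1% distance error is hidden by less than 1°/h and 1 µg. Heave increases $\Lambda$ about 24-fold in the scalar model, but only about threefold in the matrix model. Knowing that the DVL has a single scale factor is thus valuable information. These ratios describe the sensitivity $\Lambda$ and are not predictions of filter performance, since the constant in Theorem 3 has not been optimised.

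**4. CONCLUSIONS.** For affine sensor errors and negligible Earth effects, Equation (4) gives the best order of accuracy with which an IMU of uncertain gain can calibrate the scale of a DVL. A nearly level vehicle without heave has a slower twin whose outputs differ only at third order in tilt. If nonlinear cross-coupled errors are admitted, the outputs do not differ at all. In the affine model, a fixed sequence of turns, surges and heaves attains the limit. The sharp limit for gyroscopes that resolve the Earth rate is not determined here.

## REFERENCES

Ahuja, K., Hartford, J. and Bengio, Y. (2021). Properties from Mechanisms: An Equivariance Perspective on Identifiable Representation Learning. arXiv:2110.15796.

Cafaro, A. D., Mariani, P. and Galeazzi, R. (2026). BRINA: Bottom-Referenced Inertial Navigation with AKAZE, a Sonar SLAM for Autonomous Marine Vehicles. arXiv:2611.27817.

Damari, G., Yampolsky, Z. and Klein, I. (2026). A Unified Neural-Aided Alignment and Calibration Method for AUVs. arXiv:2608.22496.

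Fong, W. T., Ong, S. K. and Nee, A. Y. C. (2008). Methods for in-field user calibration of an inertial measurement unit without external equipment. *Measurement Science and Technology*, **19,** 085202.

Hailu, H., Gebregziabher, B., Gudipudi, S. and Bhatta, M. (2026). Quantifying Motion Excitation for Metric Scale Observability in Monocular Visual-Inertial Odometry. arXiv:2603.26740.

Hernandez, J., Tsotsos, K. and Soatto, S. (2015). Observability, Identifiability and Sensitivity of Vision-Aided Inertial Navigation. *IEEE International Conference on Robotics and Automation.*

Martinelli, A. (2011). State Estimation Based on the Concept of Continuous Symmetry and Observability Analysis: The Case of Calibration. *IEEE Transactions on Robotics*, **27,** 239-255.

Milanese, M. and Vicino, A. (1991). Optimal estimation theory for dynamic systems with set membership uncertainty: An overview. *Automatica*, **27,** 997-1009.

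Pan, X. and Wu, Y. (2016). Underwater Doppler Navigation with Self-calibration. *The Journal of Navigation*, **69,** 295-312. arXiv:1509.02054.

Troni, G. and Whitcomb, L. L. (2010). New Methods for In-Situ Calibration of Attitude and Doppler Sensors for Underwater Vehicle Navigation: Preliminary Results. *OCEANS 2010.*

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*, Springer.

Yampolsky, Z. and Klein, I. (2026). Information-Aided DVL Calibration. arXiv:2606.31216.

Yang, Y., Geneva, P., Zuo, X. and Huang, G. (2022). Online Self-Calibration for Visual-Inertial Navigation Systems: Models, Analysis and Degeneracy. arXiv:2201.09170.

Zhao, H., Zeng, G., Shao, Y., Zhang, T., Li, Y. and Wu, J. (2025). Spatiotemporal Calibration of Doppler Velocity Logs for Underwater Robots. arXiv:2510.24571.

## APPENDIX

*Lemma 1*: Let $0\le x\le1/4$, $0<\lambda\le1$, $\varepsilon=1-\lambda$, $r=\sqrt{(1-x)/(1-\lambda^2x)}$ and $p(x)=1/(1+\sqrt{1-x})$. Then

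$$0\le1-r\le2\varepsilon x,\qquad 0<p(x)\le0.6,\qquad 0\le p(x)-p(\lambda^2x)\le\varepsilon x/3.$$

*Proof*: We have $1-\lambda^2\le2\varepsilon$ and $r\ge\sqrt3/2$. In the identity

$$1-r=\frac{(1-\lambda^2)x}{(1-\lambda^2x)(1+r)},$$

the denominator exceeds one, which gives the first bound. The second follows from $\sqrt{1-x}\ge\sqrt3/2$. The third follows from the mean value theorem, since on $[0,1/4]$

$$0<p'(x)=\frac{1}{2\sqrt{1-x}\,(1+\sqrt{1-x})^2}\le\frac16.\qquad∎$$

*Lemma 2*: Let $\boldsymbol\nu$ be integrable on $[0,1]$, with $\|\int_0^t\boldsymbol\nu\|\le d$ for all $t$. If $\mathbf B$ is a Lipschitz matrix function, then for $0\le t\le1$

$$\Big\|\int_0^t\mathbf B\boldsymbol\nu\Big\|\le d\,\big(\sup\|\mathbf B\|+\operatorname{Lip}\mathbf B\big).$$

*Proof*: Put $\mathbf V(t)=\int_0^t\boldsymbol\nu$. Integration by parts gives $\int_0^t\mathbf B\boldsymbol\nu=\mathbf B(t)\mathbf V(t)-\int_0^t\dot{\mathbf B}\mathbf V$. ∎
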